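# A JENSEN INEQUALITY FOR SYMMETRIC MARKOV GENERATORS AND OPTIMALITY CONDITIONS FOR NONLINEAR DIFFUSION IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

Let $L$ generate a symmetric Markov semigroup on a probability space, and let $\phi$ be real valued and periodic in time. We prove that $(L\phi,\phi_t)$, when square integrable, satisfies Jensen's inequality for every separately convex function of quadratic growth. In every space dimension, this identifies the relaxation of Lagrange problems for the scalar equation $x_t=\Delta a(t,z,x,u)$. Here the data are continuous, the cost has quadratic growth, the control set is compact, and $a$ is Lipschitz and strongly monotone in $x$. We also derive a minimum principle. For constant steady states of autonomous periodic problems, it is necessary and sufficient for global optimality. An example is solved exactly.

AMS No.: 49K20, 49J45, 47D07

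KEYWORDS: separate convexity, Morrey's problem, Markov semigroup, relaxation, adjoint equation, minimum principle

## 1. INTRODUCTION

Papageorgiou [13] sought necessary and sufficient optimality conditions for $\dot x+A(t,x,u)=0$ under two-point constraints, with the control inside the monotone operator $A$. His sufficiency argument invokes a theorem on convex problems, but a nonlinear equation need not define a convex admissible set. A further difficulty is that a control in the principal part can lower the cost by oscillating in space and time. A complete theory must determine what such oscillations can achieve.

For linear principal parts, Lou [9] found that spike variations in time and in space give different necessary conditions. Münch, Pedregal and Periago [11] relaxed a two-phase design problem for the heat equation. Prosinski [14], following Kazaniecki, Stolyarov and Wojciechowski [8], expressed the relaxation of functionals with derivatives of mixed orders through a quasiconvex envelope. That envelope is itself an infinite dimensional minimization problem.

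Whether such an envelope can be computed by repeated layering is a parabolic form of Morrey's problem. For gradients the answer is negative in general (Šverák [15]) and positive on diagonal $2\times2$ matrices (Müller [10]). Guerra [7] recently proved the quasiconvexity of a family containing Burkholder's function on symmetric $2\times2$ matrices. On the parabolic side, Dong and Li [3] use layering to build singular solutions in one dimension. Egert, Giesselmann and Hoffmann [4] prove universal $L^p$ bounds for symmetric contraction semigroups.

Our main result, Theorem 3.1, gives a positive answer for the pair $(L\phi,\phi_t)$, for every symmetric Markov generator on a probability space. It covers the periodic Laplacian in all dimensions, reversible diffusions with measurable coefficients, and reversible jump processes. Section 4 applies it to the monotone operator $A=-\Delta a(t,z,x,u)$. The divergence form equation of [13] in dimension $N\ge2$ is not covered.

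The proof uses an obstacle problem whose unknown is an ultrametric norm. It was suggested by counting components of sublevel sets, a device also used in [7]. Such norms are familiar in persistent homology [17]. The lattice argument follows Topkis [16], and the passage from submodularity to convexity is an idea of discrete convex analysis [12]. Replacing a Markov chain by a metric graph goes back to Varopoulos [18].

## 2. PRELIMINARIES

Let $T=[0,b]$. We write $\vee,\wedge$ for maximum and minimum, $r^\pm=(\pm r)\vee0$, and $\operatorname{av}$ for a mean value. The letter $c$ denotes varying constants.

A function $f:\mathbb R^2\to\mathbb R$ is *separately convex* if it is convex in each variable. Such a function is continuous. Let $\mathcal S$ be the class of separately convex functions with $|f(P)|\le c(1+|P|^2)$. Convexity along the coordinate lines gives
$$|f(P)-f(P')|\le c(1+|P|+|P'|)\,|P-P'|,\qquad f\in\mathcal S.\tag{1}$$

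Let $Z\subset\mathbb R^N$ be a bounded smooth domain, $Q=T\times Z$ and $\xi=(t,z)$. We use the evolution triple with $X=L^2(Z)$ and $H=H^{-1}(Z)$. The inner product of $H$ is $(\Delta y,\Delta y')=\int\nabla y\cdot\nabla y'$ for $y,y'\in H^1_0(Z)$.

Put $Dy=(\Delta y,y_t)$ and
$$\mathcal W=\{y\in L^2(T,H^2\cap H_0^1):y_t\in L^2(Q)\},$$
with norm $\|Dy\|_2$. This space embeds continuously in $C(T,H_0^1)$ and compactly in $L^2(T,H_0^1)$; see [19].

A *process* is a pair $(x,\sigma)=Dy$ with $y\in\mathcal W$. This is the weak form of $x_t=\Delta\sigma$ with $\sigma=0$ on $T\times\partial Z$. For any two processes, integration by parts gives
$$\int_Q(x\sigma'+x'\sigma)\,d\xi=(x(0),x'(0))-(x(b),x'(b)).\tag{2}$$

## 3. A JENSEN INEQUALITY

Our hypothesis on the generator is the following.

**H(L):** *$(Y,m)$ is a probability space, and $L$ generates a strongly continuous semigroup $(P_s)$ of self-adjoint, positivity preserving operators on $L^2(m)$ with $P_s1=1$.*

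**THEOREM 3.1** *Assume* H(L). *Let $\phi\in L^2(T,\operatorname{dom}L)\cap W^{1,2}(T,L^2(m))$ be real valued, with $\phi(0)=\phi(b)$. Then for all $f\in\mathcal S$ and $(x,\sigma)\in\mathbb R^2$,*
$$f(x,\sigma)\le\frac1b\int_0^b\!\!\int_Y f(x+L\phi,\ \sigma+\phi_t)\,dm\,dt.\tag{3}$$
*If $L\phi$ and $\phi_t$ are bounded, then* (3) *holds for every separately convex $f$.*

We first prepare the case of finite $Y$. There $m_i>0$ and
$$m_i(Lv)_i=\sum_jc_{ij}(v_j-v_i),\qquad c_{ij}=c_{ji}\ge0.$$
Join each pair of points of $Y$ by a unit interval, and call the resulting space $\Gamma$. Let $\mathcal P$ be the set of continuous piecewise affine functions on $\Gamma$. Functions given on $Y$ are extended affinely along each interval.

For $\alpha\in\mathbb R$ and $w\in\mathcal P$ put
$$\mathcal E(w)=\frac12\sum_{\{i,j\}}c_{ij}\int_{[i,j]}(w')^2,\qquad E(w)=\mathcal E(w)+\alpha\int_Yw\,dm.$$
If $v$ is affine on each interval, expanding the square gives
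$$E(v)-E(w)=\int_Y(Lv-\alpha)(w-v)\,dm-\mathcal E(w-v).\tag{4}$$
For all $v,w\in\mathcal P$ we have $E(v\vee w)+E(v\wedge w)=E(v)+E(w)$. Any finite list of functions can be sorted pointwise by such exchanges. This proves the following rule.

**(R)** *If two finite lists in $\mathcal P$ agree up to order at each point of $\Gamma$, then the sums of $E$ over the two lists are equal.*

Let $\mathcal A$ be a finite dimensional vector space over the field with two elements. A *gauge* on $\mathcal A$ assigns a function $\rho(A)\in\mathcal P$ to each $A\ne0$, with $\rho(0)=-\infty$, so that
$$\rho(A+B)\le\rho(A)\vee\rho(B).$$
Equivalently, at each point of $\Gamma$ and each level $d\in\mathbb R$, the set $W_\rho=\{A:\rho(A)\le d\}$ is a subspace.

For $1\le j\le\dim\mathcal A$, let $\lambda_j$ be the pointwise minimum of $\rho(A_1)\vee\dots\vee\rho(A_j)$ over all linearly independent $A_1,\dots,A_j$. Then $\lambda_j\in\mathcal P$ and $\dim W_\rho=\#\{j:\lambda_j\le d\}$. Define
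$$S(\rho)=\sum_jE(\lambda_j).$$

**LEMMA 3.2** *Let $\rho,\rho'$ be gauges on $\mathcal A$.*

(a) *Both $\rho\vee\rho'$ and $(\rho\sqcap\rho')(A)=\min_B[\rho(B)\vee\rho'(A+B)]$ are gauges, and*
$$S(\rho\vee\rho')+S(\rho\sqcap\rho')=S(\rho)+S(\rho').$$

(b) *If $\mathcal A_0$ is a subspace of codimension one, then*
$$S(\rho)=S(\rho|_{\mathcal A_0})+E\Big(\min_{A\notin\mathcal A_0}\rho(A)\Big).$$

(c) *Let $B\ne0$, $w\in\mathcal P$ and $w\le\rho(B)$. Then $\tilde\rho(A)=\rho(A)\wedge(\rho(A+B)\vee w)$ is a gauge with $\tilde\rho(B)=w$, and*
$$S(\tilde\rho)=S(\rho)+E(w)-E(\rho(B)).$$

*Proof* In (a), the sublevel sets are $W_\rho\cap W_{\rho'}$ and $W_\rho+W_{\rho'}$. Their dimensions add up to $\dim W_\rho+\dim W_{\rho'}$.

In (b), intersection with $\mathcal A_0$ lowers the dimension by one if $d\ge\min_{A\notin\mathcal A_0}\rho(A)$. Otherwise it leaves the dimension unchanged.

In (c), the sublevel set is $W_\rho$ for $d<w$ and $W_\rho+\{0,B\}$ for $d\ge w$. The dimension increases by one exactly when $w\le d<\rho(B)$.

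Rule (R) now gives all three identities. *Q.E.D.*

Let $\psi=(\psi_0,\dots,\psi_n)$ be a sequence of functions on $Y$. Take for $\mathcal A$ the subsets of $\{0,\dots,n\}$, with symmetric difference as addition. Call a gauge *admissible for $\psi$* if
$$\rho(A)\ge\psi_k\ \ (k\in A),\qquad \rho(\{k-1,k\})\le\psi_{k-1}\vee\psi_k\ \ (k\ge1),\qquad \rho(\{0\})\le\psi_0.$$
The operation in Lemma 3.2(c) preserves these conditions whenever $w\ge\psi_k$ for all $k\in B$. Define
$$F(\psi)=\sum_{k=0}^nE(\psi_k)-\inf_{\rho\text{ admissible}}S(\rho),$$
$$G(\psi)=\sum_{k=1}^n\int_Y(L\psi_k-\alpha)^+(\psi_{k-1}-\psi_k)^+\,dm,\qquad V=G-F.$$
Adding the same constant to every $\psi_k$ changes none of these quantities.

**PROPOSITION 3.3**

(a) *We have $0\le F\le G$, and $F$ is convex in $\alpha$. If $\alpha\le L\psi_k$ for all $k$, then $V(\psi)\le\sum_k\mathcal E(\psi_k-\psi_{k-1})$.*

(b) *If $\psi_0,\psi_n$ are constants and $\check\psi$ is the reversed sequence, then*
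$$F(\check\psi)=F(\psi)+\alpha^-(\psi_n-\psi_0).$$

(c) *If $g=(g_0,\dots,g_n)$ is a real sequence with $g_{k-1}g_k\ge0$ for all $k$, then*
$$V(\psi+|g|)+V(\psi-|g|)\le V(\psi+g)+V(\psi-g).$$

(d) *Suppose that $0<k<n$ and $|\psi_{k\pm1}-\psi_k|\le\varepsilon$. If $\psi'$ is obtained by deleting $\psi_k$, then $V(\psi')\le V(\psi)+c\varepsil^{\,2}$, where $c$ depends only on $m$ and $L$.*

*Proof* (a) Repeated use of Lemma 3.2(b) gives
$$S(\rho)=\sum_kE(h_k),\qquad h_k=\min\{\rho(A):\max A=k\}.$$
For admissible $\rho$ we have $h_0=\psi_0$ and $\psi_k\le h_k\le\psi_{k-1}\vee\psi_k$. So (4) yields $F\le G$.

The admissible gauge $\rho(A)=\max_{k\in A}\psi_k$ shows that $F\ge0$. Admissibility does not involve $\alpha$, so $F$ is a supremum of affine functions of $\alpha$.

Next consider the basis $B_0=\{0\}$, $B_k=\{k-1,k\}$. Put $M_0=\psi_0$ and $M_k=\psi_{k-1}\vee\psi_k$. The gauge $\rho(\sum_{k\in I}B_k)=\max_{k\in I}M_k$ is admissible, and $S(\rho)=\sum_kE(M_k)$. Formula (4) gives the last assertion.

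(b) Reversal amounts to replacing the condition on $\{0\}$ by $\rho(\{n\})\le\psi_n$. Given an admissible $\rho$, we construct a gauge $\tilde\rho$ that meets these new conditions and satisfies
$$S(\tilde\rho)\le S(\rho)-\alpha^-(\psi_n-\psi_0).$$
This proves one inequality. Applying it to $\check\psi$ proves the other.

If $\alpha\ge0$, use Lemma 3.2(c) with $B=\{n\}$ and $w=\psi_n$. Since $\psi_n$ is constant and $\rho(B)\ge\psi_n$, we have $E(\rho(B))\ge E(\psi_n)$, as required.

If $\alpha<0$, let $\mathcal A_0$ consist of the sets of even cardinality. Put $\tilde\rho=\rho$ on $\mathcal A_0$, and $\tilde\rho(A)=\rho(A+\{n\})\vee\psi_n$ elsewhere. This is a gauge meeting the new conditions. Let $\mu=\min_{A\notin\mathcal A_0}\rho(A)$. Then $\mu\le\psi_0$, so $E(\mu)\ge\alpha\psi_0$. By Lemma 3.2(b),
$$S(\tilde\rho)-S(\rho)=E(\psi_n)-E(\mu)\le\alpha(\psi_n-\psi_0).$$

(c) Let $\rho$ and $\rho'$ be admissible for $\psi+g$ and $\psi-g$. Then $\rho\vee\rho'$ is admissible for $\psi+|g|$.

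Also $\rho\sqcap\rho'$ is admissible for $\psi-|g|$. The lower bound holds because each $k\in A$ lies in $B$ or in $A+B$. The upper bounds hold because $\rho\sqcap\rho'\le\rho\wedge\rho'$ and
$$(|g_{k-1}|,|g_k|)=\pm(g_{k-1},g_k).$$
By Lemma 3.2(a) and (R), replacing $g$ by $|g|$ does not decrease $F(\psi+g)+F(\psi-g)$. By the last display, it does not change $G(\psi+g)+G(\psi-g)$.

(d) Write $p,v,q$ for $\psi_{k-1},\psi_k,\psi_{k+1}$, and let $\rho$ be admissible for $\psi$. The function $\mu=\rho(\{k-1,k+1\})$ lies between $p\vee q$ and $p\vee q\vee v$.

Apply Lemma 3.2(c) with $B=\{k-1,k+1\}$ and $w=p\vee q$ to obtain $\tilde\rho$. The function $\mu'=\min_{A\ni k}\tilde\rho(A)$ lies between $v$ and $v\vee(p\wedge q)$. The restriction $\rho'$ of $\tilde\rho$ to the sets omitting $k$ is admissible for $\psi'$. Lemma 3.2 and (4) give
$$\begin{aligned}
E(v)-S(\rho)+S(\rho')&=E(v)-E(\mu')+E(p\vee q)-E(\mu)\\
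&\le\int_Y(Lv-\alpha)^+\big[((p\wedge q)-v)^++(v-(p\vee q))^+\big]dm+\mathcal E((p\vee q)-v).
\end{aligned}$$
The last term is at most $\mathcal E(p-v)+\mathcal E(q-v)\le c\varepsilon^2$. The bracket equals
$$(p-v)^++(v-q)^+-(p-q)^+.$$
Since $|Lq-Lv|\le c\varepsilon$, the integral differs from $G(\psi)-G(\psi')$ by at most $c\varepsilon^2$. Optimizing over $\rho$ gives
$$F(\psi)-F(\psi')\le G(\psi)-G(\psi')+c\varepsilon^2.$$
*Q.E.D.*

*Proof of Theorem 3.1* By translating $f$, we may take $(x,\sigma)=(0,0)$.

*Step 1.* Suppose that $Y$ is finite, $\phi$ is smooth and $\phi(0)=\phi(b)=0$. Replacing $\phi(t)$ by $\phi(bt)/b$ and $L$ by $bL$, we may take $b=1$.

Let $F_n(\alpha,\beta)$, $G_n(\alpha,\beta)$ and $V_n(\alpha,\beta)$ be the values of $F$, $G$ and $V$ on the sequence
$$\psi_k=\phi(k/n)-\beta k/n,\qquad 0\le k\le n.$$
Convergence of Riemann sums gives
$$G_n(\alpha,\beta)\to G_\infty(\alpha,\beta)=\int_0^1\!\!\int_Y(L\phi-\alpha)^+(\beta-\phi_t)^+\,dm\,dt.$$

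Fix $\eta\ge0$, put $\delta=\eta/(2n)$, and let $\psi$ be the sequence with $2n$ steps and parameter $\beta$. The sequences with parameters $\beta\mp\eta$ are $\psi\pm g$, where $g_k=k\delta$.

Replace $g$ by $|g-\delta|$, and do this $2n$ times in all. Consecutive terms remain consecutive multiples of $\delta$. By Proposition 3.3(c) and invariance under constants, $V(\psi+g)+V(\psi-g)$ never increases.

At the end, $g_k=0$ for even $k$ and $g_k=\delta$ for odd $k$. Now delete the $n$ odd terms from both sequences, using Proposition 3.3(d) with $\varepsilon=O(1/n)$. This gives
$$V_{2n}(\alpha,\beta+\eta)+V_{2n}(\alpha,\beta-\eta)\ge2V_n(\alpha,\beta)-c/n,\tag{5}$$
with $c$ independent of $n$.

Since $0\le V_n\le G_n$, the case $\eta=0$ shows that $V_n$ converges along $n=2^j$. Call the limit $V_\infty$. It is locally bounded, and midpoint convex in $\beta$ by (5). Hence it is convex in $\beta$. Put
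$$F_*=G_\infty-V_\infty-\alpha^-\beta^+.$$
For $\beta\le0$, this is the limit of $F(\psi)$. For $\beta\ge0$, it is the limit of $F(\check\psi)$, by Proposition 3.3(b). In both cases it is convex in $\alpha$. In particular, $V_\infty$ and $F_*$ are separately continuous, hence measurable.

Therefore the distributions
$$\mu_1=\partial_\beta^2V_\infty,\qquad\mu_2=\partial_\alpha^2F_*$$
are nonnegative measures. To locate their supports, choose $K>\max(|L\phi|\vee|\phi_t|)$ and use Proposition 3.3(a).

- If $\alpha>K$ or $\beta<-K$, then $G_n=0$, so $V_\infty=F_*=0$.
- If $\beta>K$, then $\check\psi$ is increasing, so $F_*=0$. Hence $V_\infty=G_\infty-\alpha^-\beta$ is affine in $\beta$.
- If $\alpha<-K$, then $V_n\le c/n$, so $V_\infty=0$. Hence $F_*=G_\infty+\alpha\beta^+$ is affine in $\alpha$.

Thus both measures have compact support.

Let $\nu$ be the law of $(L\phi,\phi_t)$ under $dt\,dm$, and let $\delta_0$ be the Dirac mass at the origin. The operator $\partial_\alpha^2\partial_\beta^2$ sends $G_\infty$ to $\nu$ and $\alpha^-\beta^+$ to $\delta_0$. Hence
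$$\nu-\delta_0=\partial_\alpha^2\mu_1+\partial_\beta^2\mu_2.$$
For smooth separately convex $f$ it follows that
$$\int f\,d\nu-f(0,0)=\int f_{\alpha\alpha}\,d\mu_1+\int f_{\beta\beta}\,d\mu_2\ge0.$$
Mollification removes the smoothness assumption on $f$.

*Step 2.* Let $Y$ be finite and $\phi$ smooth and periodic. Repeat $\phi$ over $k$ periods, and use fixed cutoffs in the first and last periods to make it vanish at the ends. Apply Step 1 and let $k\to\infty$.

*Step 3.* In general, (1) shows that (3) is stable under $L^2$ convergence of $(L\phi,\phi_t)$. We may therefore assume that $\phi$ is a trigonometric polynomial with coefficients in $\operatorname{dom}L$.

Put $L_s=(P_s-I)/s$. Let $\Pi$ be the conditional expectation on a finite partition $\{Y_i\}$ into sets of positive measure. Then $\Pi L_s\Pi$ is a generator of the finite type, with
$$c_{ij}=s^{-1}\int 1_{Y_i}P_s1_{Y_j}\,dm\qquad(i\ne j).$$
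Step 2 applies to $(\Pi L_s\Pi\phi,\Pi\phi_t)$. Along suitable partitions this pair converges in $L^2$ to $(L_s\phi,\phi_t)$. Now let $s\downarrow0$.

Finally, suppose that $|(L\phi,\phi_t)|\le K$ and that $f$ is only separately convex. Replace $f$ by $f\vee k(|P|^2-4K^2)$ on $|P|\le3K$, and by $k(|P|^2-4K^2)$ outside. For large $k$, the new function belongs to $\mathcal S$ and equals $f$ on $|P|\le K$. *Q.E.D.*

*Remarks* (1) Theorem 3.1 transfers martingale inequalities without loss in the constants. Consider finitely valued planar martingales $(M_k)$ whose steps are parallel to the axes. These are the bi-martingales of [1], closely related to the $\pm1$ transforms of [2].

Let $\Phi$ be continuous, with $\mathbb E\Phi(M_k)\ge0$ whenever $M_0=0$. Put $f(P)=\inf\{\mathbb E\Phi(M_k):M_0=P\}$. Concatenating martingales shows that $f$ is separately convex. It is finite because $f(0)\ge0$, and $f\le\Phi$. So $\operatorname{av}\Phi(L\phi,\phi_t)\ge0$ for every bounded pair in Theorem 3.1.

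(2) Symmetry cannot be dropped. On the circle, (3) fails for $L=\partial_z$, $\phi=\sin(t+z)$ and $f=-x\sigma$. Nor does the theorem extend to systems. For $\phi=(\cos(t+z),\sin(t+z))$, the bilinear expression $\det(\phi_{zz},\phi_t)$ equals $-1$.

## 4. OPTIMALITY CONDITIONS

We now turn to the problem
$$\left\{\begin{array}{c}
J(x,u)=\int_Ql(\xi,x,u)\,d\xi\to\inf\\[2pt]
\text{s.t. } x_t=\Delta a(\xi,x,u)\text{ in }Q,\quad a(\xi,x,u)=0\text{ on }T\times\partial Z,\\[2pt]
(x(0),x(b))\in C,\quad u:Q\to U\text{ measurable.}
\end{array}\right\}\tag{6}$$
Below, $\omega$ is a bounded modulus of continuity and $r=|\xi-\xi'|+d_U(u,u')$.

**H(U):** *$(U,d_U)$ is a compact metric space.*

**H(a):** *$a:\overline Q\times\mathbb R\times U\to\mathbb R$ satisfies, for some $\theta>0$,*

(a) $\theta(x-x')\le a(\xi,x,u)-a(\xi,x',u)\le\theta^{-1}(x-x')$ *for* $x\ge x'$,

(b) $|a(\xi,x,u)-a(\xi',x,u')|\le\omega(r)(1+|x|)$.

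**H(l):** *$l:\overline Q\times\mathbb R\times U\to[0,\infty)$ satisfies*

(a) $|l(\xi,x,u)-l(\xi,x',u)|\le c(1+|x|+|x'|)|x-x'|$,

(b) $|l(\xi,x,u)-l(\xi',x,u')|\le\omega(r)(1+x^2)$.

**H(C):** *$C\subset H\times H$ is closed and convex.*

A *state-control pair* is a pair $(x,u)$ for which $(x,a(\xi,x,u))$ is a process.

A monotone, hemicontinuous, coercive operator of linear growth, measurable in time, has a uniquely solvable Cauchy problem [19, Theorem 30.A]. Apply this to $\langle A(t,x),x'\rangle=\int_Za(\xi,x,u)x'\,dz$. Each control and each initial value in $H$ then determine a unique state $x$. Write $\sigma=a(\xi,x,u)$.

Let $(x',\sigma')$ be any other process with the same initial value. Applying (2) to the difference on each interval $[0,t]$ gives
$$\sup_t|x-x'|_H+\|x-x'\|_2+\|\sigma-\sigma'\|_2\le c\,\|\sigma'-a(\cdot,x',u)\|_2.\tag{7}$$

Define the *relaxed integrand*
$$\hat l(\xi,x,\sigma)=\sup\big\{f(x,\sigma):f\in\mathcal S,\ f(x',a(\xi,x',u))\le l(\xi,x',u)\text{ for all }x',u\big\}.\tag{8}$$
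This is an envelope in the plane, whatever the value of $N$.

We compare it with periodic controls. Fix $\xi$, and let $R$ be a box in $\mathbb R^{1+N}$ with opposite faces identified. A *pattern* is a measurable map $v:R\to U$. For each $x\in\mathbb R$ there are a number $a_v(\xi,x)$ and a periodic $\varphi$, with $D\varphi\in L^2$, such that
$$a_v(\xi,x)+\varphi_t=a(\xi,x+\Delta\varphi,v).$$
Indeed, the period map of $w_t=\Delta a(\xi,x+w,v)$ is a strict contraction on the mean zero elements of $H^{-1}$. Take $\varphi=\Delta^{-1}w$ plus a suitable function of $t$. Put
$$l_v(\xi,x)=\operatorname{av}l(\xi,x+\Delta\varphi,v).$$

Every periodic $\psi$ with $D\psi\in L^2$ satisfies $\operatorname{av}D\psi=0$ and $\operatorname{av}(\psi_t\Delta\psi)=0$. Applied to $\psi-\varphi$, these identities and H(a) give, for every $\sigma\in\mathbb R$,
$$|\sigma-a_v|^2+\operatorname{av}|D\psi-D\varphi|^2\le c\operatorname{av}|\sigma+\psi_t-a(\xi,x+\Delta\psi,v)|^2.\tag{9}$$
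In particular, $a_v$ and $D\varphi$ are unique, and
$$a_v^2+l_v+\operatorname{av}|D\varphi|^2\le c(1+x^2).$$
Inequality (9) also shows that $a_v$ is uniformly Lipschitz in $x$. It shows too that $a_v$ and $l_v$ are continuous in $(\xi,x,v)$, with convergence in measure for $v$.

**PROPOSITION 4.1** *Assume* H(U), H(a), H(l).

(a) *The function $\hat l$ is nonnegative and Borel. It is lower semicontinuous and separately convex in $(x,\sigma)$. It is finite exactly when*
$$\sigma\in I(\xi,x):=\big[\min_ua(\xi,x,u),\ \max_ua(\xi,x,u)\big].$$

(b) *Every pattern satisfies $\hat l(\xi,x,a_v(\xi,x))\le l_v(\xi,x)$.*

(c) *Let $\sigma\in I(\xi,x)$ and $0<\varepsilon<1$. On every open box $R$ there are $\psi\in C_c^\infty(R)$ and a pattern $v$ such that*
$$\operatorname{av}|\sigma+\psi_t-a(\xi,x+\Delta\psi,v)|^2\le\varepsilon^2,\qquad\operatorname{av}l(\xi,x+\Delta\psi,v)\le\hat l(\xi,x,\sigma)+\varepsilon,$$
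*and $\operatorname{av}|D\psi|^2\le c(1+x^2)$. Moreover, there are patterns $v_n$ with $a_{v_n}(\xi,x)\to\sigma$ and $l_{v_n}(\xi,x)\to\hat l(\xi,x,\sigma)$.*

*Proof* We suppress $\xi$. Part (b) is Theorem 3.1 for the periodic Laplacian. Nonnegativity, lower semicontinuity and separate convexity follow from (8). Convexity in $\sigma$ gives finiteness on $I(x)$.

If $\sigma>\max I(x)$, choose $x_0>x$ with $\sigma_0:=\max I(x_0)<\sigma$. Every positive multiple of $(x_0-x')^+(\sigma'-\sigma_0)^+$ competes in (8). Hence $\hat l(x,\sigma)=\infty$. The case $\sigma<\min I(x)$ is symmetric.

For $P=(x,\sigma)$ put
$$g_k(P)=\min_u\big[l(x,u)+k|\sigma-a(x,u)|^2\big],\qquad\hat g_k(P)=\inf_{\psi\in C_c^\infty(R)}\operatorname{av}g_k(P+D\psi).$$
The scaling $\psi\mapsto r^2\psi(t/r^2,z/r)$ preserves the values of $D\psi$. Filling one box with small rescaled copies of another shows that $\hat g_k$ does not depend on $R$.

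We check that $\hat g_k$ is separately convex, by the usual layering argument. Let $P=sP_1+(1-s)P_2$, with $P_1-P_2$ parallel to an axis. There is a periodic function $\kappa$, of $z_1$ alone or of $t$ alone, such that $P+D\kappa$ equals $P_1$ and $P_2$ on slabs of proportions $s$ and $1-s$.

For a fixed cutoff $\chi$, the difference $D(\chi\kappa)-\chi D\kappa$ tends uniformly to zero as the period shrinks. Where $\chi=1$, insert nearly optimal test functions for $P_1$ and $P_2$ in the respective slabs. Mollify, and then let $\chi\uparrow1$. This gives
$$\hat g_k(P)\le s\hat g_k(P_1)+(1-s)\hat g_k(P_2).$$
Since $0\le\hat g_k\le g_k$, the function $\hat g_k$ competes in (8). Thus $\ell:=\sup_k\hat g_k(P)\le\hat l(P)$.

Suppose that $\ell<\infty$. Take a near minimizer $\psi$ for $\hat g_k(P)$, and a measurable minimizer $v$ in the definition of $g_k(P+D\psi)$. For large $k$, these satisfy the two displayed inequalities in (c), with $\ell$ in place of $\hat l$.

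Inequality (9) gives the bound on $D\psi$. As $\varepsilon\to0$, it also gives patterns with $a_{v_n}\to\sigma$ and $\limsup l_{v_n}\le\ell$. By (b) and lower semicontinuity, $\hat l(P)\le\liminf l_{v_n}$.

So $\hat l=\sup_k\hat g_k$ everywhere, and (c) follows. Each $\hat g_k$ is upper semicontinuous in $(\xi,P)$, so $\hat l$ is Borel. *Q.E.D.*

The *relaxed problem* is to minimize
$$\hat J(x,\sigma)=\int_Q\hat l(\xi,x,\sigma)\,d\xi$$
over processes with $(x(0),x(b))\in C$.

**THEOREM 4.2** *Assume* H(U), H(a), H(l), H(C).

(a) *If the processes of state-control pairs $(x_n,u_n)$ converge weakly in $L^2(Q)^2$ to $(x,\sigma)$, then $\hat J(x,\sigma)\le\liminf J(x_n,u_n)$.*

(b) *Every process with $\hat J(x,\sigma)<\infty$ is such a limit, with $x_n(0)=x(0)$, $x_n(b)\to x(b)$ in $H$, and $J(x_n,u_n)\to\hat J(x,\sigma)$.*

(c) *Suppose that the initial values allowed by $C$ are bounded and that the relaxed value is finite. Then the relaxed problem has a solution. Its value is the limit, as $\varepsilon\downarrow0$, of the value of* (6) *with $C$ replaced by its $\varepsilon$-neighborhood.*

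(d) *If $C=C_1\times H$, the two problems have the same value. An admissible pair $(x,u)$ is then optimal if and only if its process solves the relaxed problem and $l(\xi,x,u)=\hat l(\xi,x,a(\xi,x,u))$ a.e.*

*Proof* (a) We use the blow-up method of [5]. Write the processes as $P_n=Dy_n$ and $P=Dy$. Then $y_n\to y$ in $L^2(T,H_0^1)$. Along a subsequence realizing the lower limit, we have weak limits of measures on $\overline Q$:
$$l(\xi,x_n,u_n)\,d\xi\rightharpoonup\mu,\qquad(1+|P_n|^2+|P|^2)\,d\xi\rightharpoonup\mu'.$$
Almost every $\xi_0$ is an $L^2$ Lebesgue point of $P$ at which both measures have finite densities. Fix such an interior point, and a function $f$ competing in (8) at $\xi_0$.

Let $R$ be a small cube centered at $\xi_0$. Take $\chi\in C_c^\infty(R)$ with $0\le\chi\le1$, equal to one on the concentric cube of volume $(1-\varepsilon)|R|$. Since $D(\chi(y_n-y))-\chi(P_n-P)\to0$ in $L^2$, Theorem 3.1 gives
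$$f(P(\xi_0))\le\liminf_n\operatorname{av}_Rf\big(P(\xi_0)+\chi(P_n-P)\big).$$
The argument of $f$ differs from $P_n$ by at most $|P-P(\xi_0)|+(1-\chi)|P_n-P|$. By (1) and the Cauchy–Schwarz inequality, replacing it by $P_n$ causes an error of at most $c\sqrt\varepsilon$, after letting $n\to\infty$ and then shrinking $R$. Also, on $R$,
$$f(P_n)\le l(\xi,x_n,u_n)+c\,\omega(\operatorname{diam}R)(1+x_n^2).$$
Hence $f(P(\xi_0))\le(d\mu/d\xi)(\xi_0)$. Take the supremum over $f$ and integrate.

(b) Put $P=(x,\sigma)$ and fix $\varepsilon\in(0,1)$. Let $\xi_0$ be an $L^2$ Lebesgue point of $P$ and a Lebesgue point of $\hat l(\cdot,P)$. Apply Proposition 4.1(c) at $(\xi_0,P(\xi_0))$. On all sufficiently small cubes $R$ centered at $\xi_0$, we obtain
$$\int_R|\sigma+\psi_t-a(\xi,x+\Delta\psi,v)|^2\le4\varepsilon^2|R|,$$
$$\int_Rl(\xi,x+\Delta\psi,v)\le\int_R\hat l(\xi,P)+2\varepsilon|R|,\qquad\int_R|D\psi|^2\le c\int_R(1+|P|^2).$$
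By Vitali's theorem, finitely many disjoint such cubes, of diameter below $\varepsilon$, leave a remainder $B$ with $\int_B(1+|P|^2)\le\varepsilon^2$.

Let $u_\varepsilon$ equal the chosen patterns on the cubes and a constant on $B$. Let $x_\varepsilon$ be its state with initial value $x(0)$. The process $P+\sum D\psi$ has the same end values as $P$. By (7), it is within $c\varepsilon$ of the process of $(x_\varepsilon,u_\varepsilon)$. Therefore
$$|x_\varepsilon(b)-x(b)|_H\le c\varepsilon,\qquad J(x_\varepsilon,u_\varepsilon)\le\hat J(P)+c\varepsilon.$$
The sum $\sum D\psi$ is bounded in $L^2$ and has mean zero on each cube, so it tends weakly to zero. Part (a) completes the proof of (b).

(c) Take nearly optimal pairs for the enlarged constraints as $\varepsilon\downarrow0$. Their processes are bounded, by (2) and H(a). Any weak limit satisfies the constraint, since $C$ is weakly closed. By (a), its relaxed cost is at most the limiting value. By (b), no admissible process has relaxed cost below that value.

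(d) This follows from (b) and the inequality $\hat l(\xi,x,a(\xi,x,u))\le l(\xi,x,u)$. *Q.E.D.*

We can now carry out the Dubovitskii–Milyutin separation argument [6], [13] with all patterns as variations.

**THEOREM 4.3** *Assume* H(U), H(a), H(l), H(C). *Suppose that $C$ has nonempty interior and that $a,l$ are continuously differentiable in $x$. Let $(x,u)$ solve* (6).

*Then there are $\lambda\ge0$ and a process $(p,q)$, with $(\lambda,p(b))\ne0$, satisfying the adjoint equation*
$$q=-a_x(\xi,x,u)\,p-\lambda\,l_x(\xi,x,u),$$
*the minimum principle*
$$\lambda l(\xi,x,u)+p\,a(\xi,x,u)=\min_{\sigma\in I(\xi,x)}\big[\lambda\hat l(\xi,x,\sigma)+p\sigma\big]\quad\text{a.e.,}\tag{10}$$
*and the transversality condition*
$$(p(b),c_2-x(b))-(p(0),c_1-x(0))\ge0\quad\text{for all }(c_1,c_2)\in C.\tag{11}$$

*Proof* Fix a sequence of patterns $v_i$ that is dense in measure. Given finitely many bounded measurable functions $\gamma_i\ge0$ on $Q$, put
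$$a^1(\xi,r)=\sum_i\gamma_i(\xi)\,[a_{v_i}(\xi,r)-a(\xi,r,u(\xi))],$$
$$l^1(\xi,r)=\sum_i\gamma_i(\xi)\,[l_{v_i}(\xi,r)-l(\xi,r,u(\xi))].$$
For small $\varepsilon>0$, the function $a+\varepsilon a^1$ is Lipschitz and strongly monotone in the state variable. Given $h_0\in H$, let $(x_\varepsilon,\sigma_\varepsilon)$ and $(h,s)$ be the processes with
$$\sigma_\varepsilon=a(\xi,x_\varepsilon,u)+\varepsilon a^1(\xi,x_\varepsilon),\qquad x_\varepsilon(0)=x(0)+\varepsilon h_0,$$
$$s=a_x(\xi,x,u)h+a^1(\xi,x),\qquad h(0)=h_0.$$
The process $(x,a(\xi,x,u))+\varepsilon(h,s)$ satisfies the first equation up to $o(\varepsilon)$ in $L^2$. The estimate (7) holds uniformly for $a+\varepsilon a^1$. Hence $x_\varepsilon=x+\varepsilon h+o(\varepsilon)$ in $L^2(Q)\cap C(T,H)$.

Proposition 4.1(b) and convexity in $\sigma$ give
$$\hat J(x_\varepsilon,\sigma_\varepsilon)\le\int_Q\big[l(\xi,x_\varepsilon,u)+\varepsilon l^1(\xi,x_\varepsilon)\big]=J(x,u)+\varepsilon j+o(\varepsilon),$$
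where $j=\int_Q[l_xh+l^1(\xi,x)]$.

The triples $(j,h(0),h(b))$ form a convex cone. This cone does not meet the open convex set
$$(-\infty,0)\times\big(\operatorname{int}C-(x(0),x(b))\big).$$
Otherwise, for small $\varepsilon$, the process $(x_\varepsilon,\sigma_\varepsilon)$ would have end values in $\operatorname{int}C$ and relaxed cost below $J(x,u)$. Theorem 4.2(b) would then contradict optimality.

Separation yields $(\lambda,e_1,e_2)\ne0$, with $\lambda\ge0$, such that
$$\lambda j+(e_1,h_0)+(e_2,h(b))\ge0\ge(e_1,c_1-x(0))+(e_2,c_2-x(b))$$
for all variations and all $(c_1,c_2)\in C$.

Solve the adjoint equation backward from $p(b)=-e_2$. By (2), applied to $(h,s)$ and $(p,q)$, the left inequality becomes
$$(e_1-p(0),h_0)+\int_Q\big[\lambda l^1(\xi,x)+p\,a^1(\xi,x)\big]\ge0.$$
Since $h_0$ is arbitrary, $e_1=p(0)$. This proves (11) and nontriviality. Since the $\gamma_i$ are arbitrary, almost everywhere we have
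$$\lambda l(\xi,x,u)+p\,a(\xi,x,u)\le\lambda l_{v_i}(\xi,x)+p\,a_{v_i}(\xi,x)\quad\text{for all }i.$$
Density and Proposition 4.1(c) give the inequality $\le$ in (10). The choice $\sigma=a(\xi,x,u)$ gives equality. *Q.E.D.*

Condition (10) implies Pontryagin's principle. We do not claim that it is sufficient in (6). It is sufficient for constant steady states of the following problem.

Suppose that $a$ and $l$ do not depend on $\xi$. The *periodic problem* is to minimize $\operatorname{av}l(x,u)$ over $b$-periodic solutions of $x_t=\Delta a(x,u)$ on $(\mathbb R/\mathbb Z)^N$ with prescribed mean $x_0$.

**THEOREM 4.4** *Assume* H(U), H(a), H(l), *with $a,l$ independent of $\xi$. For all $N\ge1$ and $b>0$, the value of the periodic problem is $\min_\sigma\hat l(x_0,\sigma)$. In particular, a constant pair $(x_0,u_0)$ is globally optimal if and only if it satisfies* (10) *with $\lambda=1$ and $p=0$.*

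*Proof* A control $v$ is a pattern, and its cost is $l_v(x_0)$. Apply Proposition 4.1(b) and (c). *Q.E.D.*

## 5. AN EXAMPLE

We ask how large an exponential moment can be produced by a bounded periodic control. For $\gamma>0$, consider
$$\left\{\begin{array}{c}
\operatorname{av}e^{\gamma(2x+u)}\to\sup\\[2pt]
\text{s.t. }x_t=\Delta(x+u)\text{ on }(\mathbb R/b\mathbb Z)\times(\mathbb R/\mathbb Z)^N,\\[2pt]
\operatorname{av}x=0,\quad|u|\le1.
\end{array}\right\}\tag{12}$$
The steady pair $x=0$, $u=1$ satisfies Pontryagin's principle with $p=0$ for every $\gamma$. The test function and staircase construction below are of the kind introduced by Burkholder [2].

**THEOREM 5.1** *For all $N\ge1$ and $b>0$, the value of* (12) *is*
$$e^\gamma\quad(0<\gamma\le\tfrac12),\qquad\frac{e^{1-\gamma}}{2(1-\gamma)}\quad(\tfrac12<\gamma<1),\qquad+\infty\quad(\gamma\ge1).$$
*The steady pair $(0,1)$ is optimal if and only if $\gamma\le\frac12$.*

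*Proof* Put $\sigma=x+u$. For $\gamma<1$, let
$$f(x,\sigma)=(\gamma|\sigma-x|-1)e^{2\gamma(x\vee\sigma)},\qquad\Theta(s)=\frac{1-\gamma s}{1-\gamma}\,e^{\gamma(2s-1)}.$$
The function $f$ is symmetric and continuously differentiable. We have $f_{xx}=0$ for $x<\sigma$, and $f_{xx}=4\gamma^3(x-\sigma)e^{2\gamma x}$ for $x>\sigma$. So $f$ is separately convex.

Since $(1-r)e^r$ decreases for $r\ge0$,
$$-f(x,\sigma)=(1-\gamma|u|)e^{\gamma|u|}e^{\gamma(2x+u)}\ge(1-\gamma)e^\gamma e^{\gamma(2x+u)}.$$
For a smooth admissible pair, put $s=\operatorname{av}u\in[-1,1]$. Theorem 3.1 gives $\operatorname{av}f(x,\sigma)\ge f(0,s)$. Hence
$$\operatorname{av}e^{\gamma(2x+u)}\le\Theta(s^+).$$
Mollification preserves admissibility, so Fatou's lemma extends this bound to all pairs.

For the converse, let $\gamma>0$ and $M>0$. Take $l=M-(M\wedge e^{\gamma(2x+u)})$ and $B=M-\hat l$. On the strip $|\sigma-x|\le1$, the function $B$ is separately concave and at least $M\wedge e^{\gamma(x+\sigma)}$. By Theorem 4.4, the value of (12) is at least $B(0,s)$ for every $s\in[0,1]$.

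Let $0<\delta<1$. Split $(s,s)$ into $(s-1,s)$ and $(s+\delta,s)$. Split the second point into $(s+\delta,s+\delta-1)$ and $(s+\delta,s+\delta)$. Concavity gives
$$B(s,s)\ge\frac{1-\delta}{1+\delta}B(s+\delta,s+\delta)+\frac{2\delta}{1+\delta}\big(M\wedge e^{\gamma(2s-1)}\big).$$
Iterating and letting $\delta\downarrow0$, we obtain
$$B(s,s)\ge\int_0^\infty2e^{-2r}\big(M\wedge e^{\gamma(2s+2r-1)}\big)\,dr.$$
For $s\in[0,1]$ we also have
$$B(0,s)\ge(1-s)B(s,s)+sB(s-1,s).$$

Now let $M\to\infty$. If $\gamma\ge1$, the choice $s=0$ shows that the value is infinite. If $\gamma<1$, the value is at least $\Theta(s)$, and so it equals $\max_{[0,1]}\Theta$. This maximum is attained only at $s=1\wedge(2\gamma)^{-1}$, which gives the stated formulas. *Q.E.D.*
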